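\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Resource Allocation Games over Multiple Coalitions:\\
Optimal Convergence Rates Sublinear in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the resource allocation game of Zhou, Wen, Lv, Yang and Chen, $n$ agents form $N$ competing coalitions, each of which divides a fixed resource among its members. Those authors proved linear convergence to the Nash equilibrium (NE) with every resource constraint met at every iteration. Let $\gamma$ be the smoothness constant of an individual cost divided by the monotonicity modulus. When a cost depends on the agent's own decision and on the other coalitions, their bound for accuracy $\eps$ has order at least $n^2\gamma^2N^{-1}\ln(1/\eps)$, and extragradient methods give $O(\sqrt n\,\gamma\ln(1/\eps))$. Under the same assumptions, we give an always feasible algorithm that needs only $O((n\gamma^2\ln^2(1/\eps))^{1/3})$ iterations whenever $n\ge N^3\gamma\ln^4(n\gamma/\eps)$. For general costs and all accuracies, we obtain a linear rate that depends on the Frobenius norm of the game Jacobian and on the variation of its symmetric part. We prove matching lower bounds, in explicit parameter ranges, for deterministic methods that evaluate the pseudo-gradient. The algorithm is a safeguarded quasi-Newton method, but the Jacobian need not be continuous: monotonicity and the coalition structure force the pseudo-gradient to be nearly affine.
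\end{abstract}

\begin{IEEEkeywords}
Distributed resource allocation, distributed NE seeking, multi-coalition game, quasi-Newton method, oracle complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} resource allocation asks a group of networked agents to divide a common resource at the least total cost. When several groups operate in one market, the allocation chosen by each changes the costs of the others. Zhou, Wen, Lv, Yang and Chen \cite{drag} modeled this as a game among $N$ coalitions with $n$ agents in total. They treated a \emph{special case}, in which a cost depends on the agent's own decision and on the other coalitions, and a \emph{general case}, in which it may depend on all decisions. Their Theorems 1 and 2 give, for the two cases, distributed algorithms that converge linearly to the Nash equilibrium (NE) and never violate a resource constraint.

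This paper asks how fast such convergence can be. Suppose that each cost has an $l$-Lipschitz gradient and that the pseudo-gradient is $\mu$-strongly monotone, and put $\gamma=l/\mu$. For coalition sizes $n_i$, the proofs in \cite{drag} certify a contraction factor no better than $1-1/(4\gamma^2\sum_in_i^2)$. The resulting iteration bound for relative accuracy $\eps$ has order at least $n^2\gamma^2N^{-1}\ln(1/\eps)$.

Related multi-coalition games have been studied without coupling constraints \cite{ye}, with agreement constraints on undirected or directed graphs \cite{meng,zimmermann,zhou21}, and with changing membership \cite{lei}. Faster NE seeking under partial information is the subject of \cite{bianchi,tatarenko}. The benchmark for such first-order schemes is the extragradient method \cite{korpelevich,tseng}. It takes $O((L/\mu)\ln(1/\eps))$ iterations, where $L$ is the Lipschitz constant of the pseudo-gradient, and it has decentralized counterparts \cite{kovalev}. As a function of $L/\mu$ alone this count is optimal \cite{nemirovsky,zhang}. In the special case $L$ can be of order $l\sqrt n$, so the benchmark is $O(\sqrt n\,\gamma\ln(1/\eps))$. Cutting-plane methods \cite{magnanti} depend only logarithmically on $\gamma$, but their bounds are at least linear in $n$.

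Another line of work learns the Jacobian during the iteration. For linear equations, the decay of singular values speeds up Krylov methods \cite{moret}. For bilinear matrix games, Karmarkar, O'Carroll and Sidford \cite{karmarkar} improve a model of the matrix whenever a step fails, and count the failures through a Frobenius norm. Closest to our algorithm is the quasi-Newton proximal extragradient method of Jiang and Mokhtari \cite{jiang}. Its guarantee improves on the extragradient rate when the Jacobian satisfies a Lipschitz condition. The assumptions of \cite{drag} provide no such condition, and allow the Jacobian to be discontinuous at the NE.

We show that the coalition structure can replace this condition. The symmetric part of the Jacobian is positive semidefinite, so its $N$ diagonal blocks control it. Only the skew part can be large. A vector field whose symmetric derivative is bounded is nearly affine over a wide range of scales, and therefore one matrix is a good model for many iterations.

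The contributions are as follows, with $s=\ln(1/\eps)$.
(i) In the special case, under the assumptions of \cite{drag}, an always feasible algorithm reaches accuracy $\eps$ in
\[
O\Big((n\gamma^2s^2)^{1/3}+\big((nN)^{1/4}\gamma^{3/4}+N\gamma\ln(en\gamma)\big)s\Big)
\]
iterations. For large coalitions the first term dominates. It improves on the extragradient bound in each of $n$, $\gamma$ and $s$.
(ii) In the general case the same bound holds with $q\gamma$ in place of $\gamma$, where $q$ bounds the number of costs in a coalition that involve any one member's decision. This follows from a bound in terms of two constants of the pseudo-gradient. On every game, the algorithm also meets the extragradient bound up to a constant factor and an additive logarithm.
(iii) For deterministic methods that evaluate the pseudo-gradient, the term $(n\gamma^2s^2)^{1/3}$ is optimal. The linear rate of the two-constant bound is also optimal, unless its logarithmic term dominates.

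Section \ref{sec.pro} states the problem. Sections \ref{sec.special} and \ref{sec.general} treat the special and general cases. Section \ref{sec.lower} proves the lower bounds, and Section \ref{sec.con} concludes.

\textbf{Notations}. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The Euclidean projection onto a closed convex set $X$ is $\Pi_X$. The symmetric part of a matrix is $\operatorname{sym}B=(B+B^T)/2$, and $\mathbf e_j$ is the $j$th coordinate vector. The letter $C$ and the symbols $O(\cdot)$, $\Theta(\cdot)$ involve absolute constants only.

\section{Problem Statement}\label{sec.pro}

\subsection{Game Formulation}

Coalition $i\in\{1,\dots,N\}$ consists of the agents $ij$, $j=1,\dots,n_i$, and $n=\sum_in_i$. Agent $ij$ has a decision $x_{ij}\in\R$, an initial resource $x_{ij}(0)=R_{ij}$ and a private cost $f_{ij}:\R^n\to\R$. Write $x=(x_i,x_{-i})$, where $x_i$ collects the decisions of coalition $i$, and let $f_i=\sum_jf_{ij}$. Coalition $i$ solves
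\begin{equation}\label{eq.game}
\min_{x_i\in\Omega_i}f_i(x_i,x_{-i}),\qquad
\Omega_i=\Big\{x_i\in\R^{n_i}:\sum_jx_{ij}=\sum_jR_{ij}\Big\}.
\end{equation}
Put $\Omega=\prod_i\Omega_i$. Let $q$ be the least integer such that each decision $x_{ij}$ enters at most $q$ of the costs $f_{i1},\dots,f_{in_i}$ of its own coalition. Dependence on the other coalitions is unrestricted. In the \emph{special case} $f_{ij}=f_{ij}(x_{ij},x_{-i})$, so $q=1$. In the \emph{general case} $q$ can be as large as $\max_in_i$.

\begin{definition}
A point $x^*\in\Omega$ is an NE if $x_i^*$ minimizes $f_i(\cdot,x^*_{-i})$ over $\Omega_i$ for every $i$.
\end{definition}

The pseudo-gradient $\cP:\R^n\to\R^n$ has the entries $\cP_{ij}=\partial f_i/\partial x_{ij}$. We use the two assumptions of \cite{drag} on the costs, with $l$ the largest of the individual constants.

\begin{assumption}\label{as.smooth}
Every $f_{ij}$ is convex and differentiable, and $\nabla f_{ij}$ is $l$-Lipschitz.
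\end{assumption}

\begin{assumption}\label{as.mono}
For some $\mu>0$ and all $x,y\in\R^n$, $\ip{\cP(y)-\cP(x)}{y-x}\ge\mu\|y-x\|^2$.
\end{assumption}

Under these assumptions there is exactly one NE, and it is characterized by
\begin{equation}\label{eq.vi}
\ip{\cP(x^*)}{w-x^*}\ge0\qquad\forall w\in\Omega;
\end{equation}
see \cite[Proposition 1.4.2 and Theorem 2.3.3]{facchinei}. Throughout, $\gamma=l/\mu$ and $L$ is the Lipschitz constant of $\cP$. The Jacobian $\nabla\cP$ exists almost everywhere by Rademacher's theorem.

\subsection{Network Topology}

The agents are the nodes of a graph $\mathcal G$ and exchange messages with their neighbors in synchronous rounds. As in \cite{drag}, a message consists of $O(n)$ real numbers.

\begin{assumption}\label{as.graph}
The graph $\mathcal G$ is undirected and connected, with diameter $D$.
\end{assumption}

Unlike \cite{drag}, we do not need each coalition to induce a connected subgraph.

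\subsection{Design Objective}

We seek decisions $x(k)\in\Omega$ that satisfy
\begin{equation}\label{eq.goal}
\|x(k)-x^*\|\le\eps\|x(0)-x^*\|
\end{equation}
after as few iterations as possible. We always take $0<\eps\le1/e$ and write $s=\ln(1/\eps)$. The rate will be governed by the following two constants.

\begin{definition}\label{def.adm}
A pair $(M,\Lambda)$ with $\Lambda\ge\mu$ is \emph{admissible} if $\|\nabla\cP\|_F\le M$ almost everywhere and there is a symmetric matrix $S$ such that
\begin{equation}\label{eq.strain}
0\le\ip{\cP(y)-\cP(x)-S(y-x)}{y-x}\le\Lambda\|y-x\|^2\qquad\forall x,y\in\R^n.
\end{equation}
For such a pair we write $a=M/\mu$ and $b=\Lambda/\mu$.
\end{definition}

Note that $L\le M$. Also $a\ge\sqrt n$, because the diagonal entries of $\nabla\cP$ are at least $\mu$. The coalition structure enters the upper bounds only through the next lemma.

\begin{lemma}\label{lem.struct}
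Under Assumptions \ref{as.smooth} and \ref{as.mono}, the pair $M=ql\sqrt n$, $\Lambda=Nql$ is admissible, with $S=0$.
\end{lemma}

\begin{proof}
Each $\cP_{ij}$ is a sum of at most $q$ functions that are $l$-Lipschitz. Every row of $\nabla\cP$ therefore has norm at most $ql$, which gives $M$.

Let $v$ be supported on coalition $i$, and let $v^j$ keep the coordinates of $v$ on which $f_{ij}$ depends. Then
\[
\ip{\cP(x+v)-\cP(x)}{v}=\sum_j\ip{\nabla f_{ij}(x+v^j)-\nabla f_{ij}(x)}{v^j}
\le l\sum_j\|v^j\|^2\le ql\|v\|^2 .
\]
At a point of differentiability, $H=\operatorname{sym}\nabla\cP$ is thus positive semidefinite and satisfies $v^THv\le ql\|v\|^2$ for all such $v$. Split an arbitrary vector as $v=\sum_iv_i$ according to the coalitions. Then
\[
\|H^{1/2}v\|\le\sum_i\|H^{1/2}v_i\|\le\sqrt{ql}\sum_i\|v_i\|\le\sqrt{Nql}\,\|v\| .
\]
Hence $0\preceq H\preceq NqlI$ almost everywhere. Mollifying $\cP$, integrating along the segment from $x$ to $y$ and passing to the limit gives \eqref{eq.strain}.
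\end{proof}

\section{Distributed NE Computation for the Special Case}\label{sec.special}

\subsection{Algorithm Design}

Take $M=l\sqrt n$ and define the closed convex set
\[
\cB=\{B\in\R^{n\times n}:\operatorname{sym}B\succeq0,\ \|B\|_F\le M\}.
\]
Every agent keeps a copy of the decision vector $x(k)$, a model $B(k)\in\cB$ and a threshold $\theta(k)$. Initially $B(0)=0$ and $\theta(0)=\mu$. Iteration $k$ first computes the trial point $y(k)\in\Omega$ defined by
\begin{equation}\label{eq.trial}
\ip{\cP(x(k))+(2\theta(k)I+B(k))(y(k)-x(k))}{w-y(k)}\ge0\qquad\forall w\in\Omega .
\end{equation}
This problem is strongly monotone, so $y(k)$ exists and is unique. For the constraints in \eqref{eq.game} it is a linear system. Put
\[
h(k)=y(k)-x(k),\qquad z(k)=\cP(y(k))-\cP(x(k))-B(k)h(k).
\]
If $\|z(k)\|\le\theta(k)\|h(k)\|$, the iteration is \emph{accepted}, and
\begin{equation}\label{eq.accept}
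x(k+1)=\Pi_\Omega\Big(x(k)-\frac{\cP(y(k))}{2\theta(k)}\Big),\quad
B(k+1)=B(k),\quad \theta(k+1)=\max\Big\{\mu,\frac{\theta(k)}2\Big\}.
\end{equation}
Otherwise it is \emph{rejected}, and
\begin{equation}\label{eq.reject}
x(k+1)=x(k),\quad
B(k+1)=\Pi_{\cB}\Big(B(k)+\frac{z(k)h(k)^T}{\|h(k)\|^2}\Big),\quad
\theta(k+1)=2\theta(k).
\end{equation}
The projection $\Pi_\cB$ sets the negative eigenvalues of the symmetric part to zero and then rescales the matrix if necessary.

Communication is needed only to obtain $\cP(x(k))$ and $\cP(y(k))$. In the special case $\cP_{ij}=\partial f_{ij}/\partial x_{ij}$. Agent $ij$ evaluates this one number, and all agents forward the entries they know to their neighbors. After $D$ rounds everyone has the whole vector. An iteration therefore takes at most $2D$ rounds. The copies remain identical, and all agents adopt their new decisions in the same round.

\begin{remark}
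Step \eqref{eq.accept} is an extragradient step with a relative error test as in \cite{solodov}, and \eqref{eq.reject} is a projected Broyden update \cite{broyden}. Combining such steps and learning only from rejected trials follows \cite{jiang}. The new part is the analysis, which assumes no continuity of the Jacobian. Compared with \cite{drag}, the price is $O(n^2)$ memory per agent and dense linear algebra in each iteration. In addition, partial derivatives are passed between coalitions.
\end{remark}

\subsection{Convergence Analysis}

\begin{theorem}\label{th.special}
Suppose that Assumptions \ref{as.smooth}--\ref{as.graph} hold in the special case. Under algorithm \eqref{eq.trial}--\eqref{eq.reject}, all points $x(k)$ and $y(k)$ satisfy the resource constraints, and $\|x(k)-x^*\|$ is nonincreasing. Moreover, \eqref{eq.goal} holds for all
\begin{equation}\label{eq.main}
k\ge C\Big[(n\gamma^2s^2)^{1/3}+\big((nN)^{1/4}\gamma^{3/4}+N\gamma\ln(en\gamma)\big)s\Big].
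\end{equation}
In particular, $O((n\gamma^2s^2)^{1/3})$ iterations suffice when
\begin{equation}\label{eq.regime}
n\ge N^3\gamma\ln^4(n\gamma/\eps).
\end{equation}
\end{theorem}

The proof uses three lemmas. They hold for any admissible pair $(M,\Lambda)$ whose first entry is the one used in $\cB$, and they do not use the special form of the costs. Write $r(k)=\|x(k)-x^*\|$.

\begin{lemma}\label{lem.step}
For every $k$,
\[
\mu\le\theta(k)\le4M,\qquad\|y(k)-x^*\|\le2a\,r(k),\qquad r(k)\le11a\|h(k)\| .
\]
If iteration $k$ is accepted, then $r(k+1)\le\exp(-\mu/(5\theta(k)))\,r(k)$.
\end{lemma}
See Appendix \ref{app.step} for the proof.

\begin{lemma}\label{lem.rigid}
For every closed ball of radius $R$ in $\R^n$ there is a matrix $J\in\cB$ such that, for all distinct $x,y$ in the ball,
\[
\|\cP(y)-\cP(x)-J(y-x)\|\le\Lambda\Big(9+4\log_2\frac{2a^2R}{\|y-x\|}\Big)\|y-x\| .
\]
\end{lemma}
See Appendix \ref{app.rigid} for the proof. The error here is proportional to $\Lambda$ and not to $L$. The lemma is an infinitesimal relative of the rigidity theorems of John \cite{john} and Kalton \cite{kalton}. Its first step, that a bounded symmetric derivative bounds second differences, is a classical fact in the theory of quasiconformal flows \cite{reimann}.

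\begin{lemma}\label{lem.count}
Let $k_0\le k_1$ and $\sigma>0$ satisfy $r(k_1)>e^{-\sigma}r(k_0)$. Suppose that some $J\in\cB$ and $\omega\ge0$ satisfy
\[
\|\cP(y(k))-\cP(x(k))-Jh(k)\|\le\omega\|h(k)\|,\qquad k_0\le k<k_1 .
\]
Then, with $\Delta=\|B(k_0)-J\|_F$,
\[
k_1-k_0\le16(\sigma\Delta/\mu)^{2/3}+80\sigma\omega/\mu+5\sigma+3\log_2(4a).
\]
\end{lemma}
See Appendix \ref{app.count} for the proof.

\begin{proof}[\textbf{Proof of Theorem \ref{th.special}}]
The points $x(k)$ and $y(k)$ lie in $\Omega$ by construction. Rejected iterations leave $x(k)$ unchanged, so $r(k)$ is nonincreasing by Lemma \ref{lem.step}.

Fix $k_0$ and $\sigma\ge1$, and let $k_1\ge k_0$ satisfy $r(k_1)>e^{-\sigma}r(k_0)$. For $k_0\le k<k_1$, Lemma \ref{lem.step} places $x(k)$ and $y(k)$ in the ball of radius $R=2a\,r(k_0)$ about $x^*$. It also gives $\|h(k)\|\ge e^{-\sigma}r(k_0)/(11a)$. The matrix $J$ of Lemma \ref{lem.rigid} for this ball therefore meets the hypothesis of Lemma \ref{lem.count} with
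\[
\omega=\Lambda\big(9+4\log_2(44a^4e^\sigma)\big)\le31\Lambda\big(\sigma+\ln(ea)\big),\qquad\Delta\le2M .
\]
So, starting from any iteration, the distance to $x^*$ shrinks by the factor $e^{-\sigma}$ within
$O\big((a\sigma)^{2/3}+b\sigma(\sigma+\ln(ea))\big)$ iterations. For $1\le\sigma\le s$, we repeat this $\lceil s/\sigma\rceil\le2s/\sigma$ times and obtain \eqref{eq.goal} after
\begin{equation}\label{eq.sigma}
O\Big(s\big(a^{2/3}\sigma^{-1/3}+b\sigma+b\ln(ea)\big)\Big)
\end{equation}
iterations. The algorithm does not depend on $\sigma$, so we may choose it freely.

The first two terms in the inner bracket of \eqref{eq.sigma} agree at $\sigma_*=a^{1/2}b^{-3/4}$, where both equal $a^{1/2}b^{1/4}$. If $1\le\sigma_*\le s$, take $\sigma=\sigma_*$. If $\sigma_*>s$, take $\sigma=s$; the first term then dominates the second and contributes $(as)^{2/3}$. If $\sigma_*<1$, take $\sigma=1$; the third term then dominates both. In all cases \eqref{eq.goal} holds for
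\begin{equation}\label{eq.ab}
k\ge C\Big[(as)^{2/3}+\big(a^{1/2}b^{1/4}+b\ln(ea)\big)s\Big].
\end{equation}

Lemma \ref{lem.struct} with $q=1$ allows $a=\sqrt n\,\gamma$ and $b=N\gamma$, which gives \eqref{eq.main}. The ratios of the second and third terms of \eqref{eq.main} to the first are
\[
(N^3\gamma s^4/n)^{1/12}\qquad\text{and}\qquad\big(N^3\gamma s\ln^3(en\gamma)/n\big)^{1/3}.
\]
Both are at most $1$ under \eqref{eq.regime}, since $s$ and $\ln(en\gamma)$ are at most $\ln(n\gamma/\eps)$.
\end{proof}

\section{Distributed NE Computation for the General Case}\label{sec.general}

\subsection{Algorithm Design}

In the general case no single agent knows $\cP_{ij}$, so the evaluation of $\cP$ has to change. Fix a breadth-first spanning tree of $\mathcal G$. Agent $ij$ evaluates $\partial f_{ij}/\partial x_i$ and places it in block $i$ of an otherwise zero vector of length $n$. These vectors are added along the tree toward the root. Their sum is $\cP$, which the root sends back down the tree. One evaluation takes at most $2D$ rounds, and one iteration at most $4D$. The updates \eqref{eq.trial}--\eqref{eq.reject} stay the same.

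\subsection{Convergence Analysis}

\begin{theorem}\label{th.general}
Suppose that Assumptions \ref{as.smooth}--\ref{as.graph} hold, and let $(M,\Lambda)$ be admissible. Under algorithm \eqref{eq.trial}--\eqref{eq.reject} with this $M$, all points $x(k)$ and $y(k)$ satisfy the resource constraints, and \eqref{eq.goal} holds for all
\begin{equation}\label{eq.general}
k\ge C\min\Big\{(as)^{2/3}+\big(a^{1/2}b^{1/4}+b\ln(ea)\big)s,\ \ \frac L\mu s+\ln(ea)\Big\}.
\end{equation}
In particular, with $M=ql\sqrt n$ the conclusions of Theorem \ref{th.special} hold with $q\gamma$ in place of $\gamma$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{th.general}}]
Feasibility and the bound \eqref{eq.ab} were proved above for an arbitrary admissible pair. For the second bound, apply Lemma \ref{lem.count} with $k_0=0$, $\sigma=s$, $J=0$ and $\omega=L$. Here $\Delta=0$, because $B(0)=0$. The last assertion follows from Lemma \ref{lem.struct}.
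\end{proof}

\begin{remark}
The algorithm uses neither $\Lambda$ nor $S$ nor $\eps$, so it benefits from the best admissible $\Lambda$. Suppose, for example, that the coalitions interact only through bilinear terms and smooth pairwise zero-sum terms. The off-diagonal blocks of $\operatorname{sym}\nabla\cP$ are then constant and can be placed in $S$. This makes $\Lambda=ql$ admissible for every $N$.
\end{remark}

\begin{remark}
The proofs use only that $\Omega$ is closed and convex and contains $x(0)$. Both theorems therefore remain true if publicly known convex constraints, such as capacity limits, are added to each $\Omega_i$ and are met by $x(0)$. These constraints then also hold at every iteration.
\end{remark}

\section{Optimality of the Rates}\label{sec.lower}

A \emph{pseudo-gradient method} is a deterministic procedure that queries points of $\R^n$ one at a time. At each point it receives the derivatives $\partial f_{ij}/\partial x_i$ of all agents. The queries and the output $\hat x$ may be arbitrary functions of the earlier answers, and need not be feasible. Communication and computation are free. The class contains our algorithm, which makes at most two queries per iteration, as well as extragradient, quasi-Newton and cutting-plane methods. If agents evaluate their derivatives at different points, each point counts as a query. In this section we translate the coordinates so that $x(0)=0$.

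\begin{theorem}\label{th.low1}
Let $\gamma\ge2$ and $N\le n/16$. Suppose that the coalitions can be split into two groups with at least $n/4$ agents each. For every pseudo-gradient method that makes $k\le n/64-1$ queries, there is a quadratic game in the special case that satisfies Assumptions \ref{as.smooth} and \ref{as.mono}, has $x^*\ne x(0)$, and on which
\[
\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{64(k+1)^{3/2}}{\gamma\sqrt n}\Big)\|x(0)-x^*\| .
\]
Consequently, under \eqref{eq.regime} the optimal number of queries is $\Theta((n\gamma^2s^2)^{1/3})$.
\end{theorem}

\begin{theorem}\label{th.low2}
Let $a\ge3$ and $b\ge1$ be such that $T=a^{1/2}b^{1/4}\ge b\ln a$. Consider $N=3\lceil a/\sqrt b\rceil$ coalitions of two agents each. For every $k$ and every pseudo-gradient method that makes $k$ queries, there is a game satisfying Assumption \ref{as.smooth} for some $l$ and Assumption \ref{as.mono}, with $(Ca\mu,Cb\mu)$ admissible and $x^*\ne x(0)$, on which
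\[
\|\hat x-x^*\|\ge\exp\Big(-C\Big(\frac Tb+\frac kT\Big)\Big)\|x(0)-x^*\| .
\]
\end{theorem}

In Theorem \ref{th.low2} the number of agents does not grow with $k$. It shows that the coefficient $a^{1/2}b^{1/4}$ of $s$ in \eqref{eq.general} is optimal as $\eps\to0$ whenever it dominates $b\ln a$. Both proofs use the classical device of a tridiagonal matrix in an adaptively chosen basis \cite{nemirovsky,zhang}.

\begin{lemma}\label{lem.chain}
Let $\nu,\vartheta>0$. Define the skew matrix $A\in\R^{2t\times2t}$ by $A\mathbf e_j=\vartheta(\mathbf e_{j+1}-\mathbf e_{j-1})$, where $\mathbf e_0=\mathbf e_{2t+1}=0$. Then $\|A\|\le2\vartheta$, and the solution of $(\nu I+A)\xi=\mathbf e_1$ satisfies
\[
\Big(\sum_{j>t}\xi_j^2\Big)^{1/2}\ge\tfrac12e^{-2t\nu/\vartheta}\|\xi\| .
\]
\end{lemma}
See Appendix \ref{app.chain} for the proof.

\begin{proof}[\textbf{Proof of Theorem \ref{th.low1}}]
Put $t=k+1$, $d=l/2$ and $\vartheta=(d/16)\sqrt{n/t}$. Let $A$ be as in Lemma \ref{lem.chain}, and let $E=A-(d-\mu)I$. Write $x=(x',x'')$ according to the two groups. We will choose matrices $U=[u_1,\dots,u_{2t}]$ and $W=[w_1,\dots,w_{2t}]$, with rows indexed by the first and second group respectively. Each will have orthonormal columns that sum to zero over every coalition, and entries of modulus at most $\sqrt{8/n}$. Define
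\[
\cP(x)=\big(dx'+UEW^Tx''-u_1,\ \ dx''+WEU^Tx'-w_1\big),\qquad f_{ij}=\frac{\cP_{ij}^2}{2d}.
\]

\emph{The game is in the class.} We have $\cP_{ij}(x)=dx_{ij}+\ip{c_{ij}}{x}+\text{const}$, where $c_{ij}$ is supported on the other group. Hence $f_{ij}$ is convex, has the special form, and satisfies $\partial f_{ij}/\partial x_{ij}=\cP_{ij}$. The rows of $U$ and $W$ have norm at most $4\sqrt{t/n}\le1/2$, so
\[
\|c_{ij}\|\le4(d+2\vartheta)\sqrt{t/n}\le d .
\]
Thus $\nabla f_{ij}$ has Lipschitz constant $(d^2+\|c_{ij}\|^2)/d\le l$. The matrix $\operatorname{sym}\nabla\cP$ has diagonal blocks $dI$ and off-diagonal block $-(d-\mu)UW^T$, which gives Assumption \ref{as.mono}. The map $\cP$ vanishes at the feasible point $x^*=(U\xi,W\xi)$, where $(\mu I+A)\xi=\mathbf e_1$. This point is the NE.

\emph{Choice of the columns.} Treat the output as query number $t$. Choose $u_1$ and $w_1$ in advance. After query $j\le t$, choose $u_{j+1}$ and $w_{j+1}$ orthogonal to the earlier columns and to the corresponding parts of the first $j$ queries. Choose the remaining columns orthogonal to the earlier columns and to the corresponding parts of all $t$ queries. Since $E$ is tridiagonal, the answer to query $j$ involves only the columns numbered up to $j+1$. All answers are therefore consistent with the final game.

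Each column is subject to at most $N+3t\le n/8$ homogeneous linear conditions, so it can be chosen from a subspace of dimension at least $n/8$. An extreme point of the intersection of this subspace with the cube $\{\|\cdot\|_\infty\le1\}$ has at least $n/8$ coordinates equal to $\pm1$. After normalization, its entries have modulus at most $\sqrt{8/n}$, as required.

\emph{The error.} The output is orthogonal to $(u_j,w_j)$ for all $j>t$. Lemma \ref{lem.chain} gives $\|\hat x-x^*\|\ge\frac12e^{-2t\mu/\vartheta}\|x^*\|$, and $2t\mu/\vartheta=64t^{3/2}/(\gamma\sqrt n)$.

Since $\ln(1/(2\eps))\ge0.3s$, accuracy $\eps$ requires $k+1\ge C^{-1}\min\{n,(n\gamma^2s^2)^{1/3}\}$. Under \eqref{eq.regime} we have $\gamma s\le n$, so the minimum is the second term. Theorem \ref{th.special} gives the matching upper bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.low2}}]
Scale the costs so that $\mu=1$. Put $\sigma=T/b\ge\ln a>1$ and $t=\lceil T\sigma\rceil=N/3$. Note that $b\le T\le a$. We construct a smooth map $F:\R^N\to\R^N$ in stages of $t$ queries, and then turn it into a game.

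\emph{A transition profile.} There are smooth functions $\alpha:\R\to[3,3b]$ and $\beta:\R\to[0,1]$, and a number $\tau_0=O(\sigma)$, such that $(\alpha,\beta)=(3,0)$ on $(-\infty,0]$, $(\alpha,\beta)=(3,1)$ on $[\tau_0,\infty)$, and
\[
|\alpha'|+2T|\beta'|\le\alpha-1 .
\]
To obtain them, first raise $\alpha$ to $3b$ with $|\alpha'|\le\alpha/2$. Then raise $\beta$ to $1$ with $|\beta'|\le1/\sigma$. Finally lower $\alpha$ to $3$ with $|\alpha'|\le\alpha/2$. This takes an interval of length $O(\sigma+\ln b)=O(\sigma)$.

For a center $c$, a radius $R$ and a skew matrix $K$ with $\|K\|\le2T$, consider the map
\begin{equation}\label{eq.spiral}
p\mapsto(\alpha(\tau)I+\beta(\tau)K)(p-c),\qquad\tau=\ln\frac R{\|p-c\|}.
\end{equation}
Its Jacobian is $\alpha I+\beta K-(\alpha'u+\beta'Ku)u^T$, where $u=(p-c)/\|p-c\|$. The last term has norm at most $\alpha-1$. So the Jacobian has norm at most $8T$, and its symmetric part lies between $I$ and $6bI$. The same holds with $1-\beta$ in place of $\beta$.

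\emph{One stage.} Suppose that $F(p)=3(p-c)$ on an open ball with center $c$ and radius $R$ that contains no earlier query. Initially $F(p)=3p$, $c=0$ and $R=1$. Let $K=VAV^T$, where $A$ is the matrix of Lemma \ref{lem.chain} with $\vartheta=T$, and $V=[v_1,\dots,v_{2t}]$ has orthonormal columns still to be chosen. Put $R_1=e^{-\tau_0}R$. Inside the ball, redefine $F$ as the map \eqref{eq.spiral} minus
\[
\tfrac14R_1\,\chi(\|p-c\|/R_1)\,v_1 .
\]
Here $\chi$ is smooth, equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$ and has $|\chi'|\le4$. This term has a Jacobian of norm at most $1$, and it is supported where \eqref{eq.spiral} equals $(3I+K)(p-c)$. The Jacobian bounds above therefore persist. For $\|p-c\|\le R_1/2$ we now have $F(p)=(3I+K)(p-c')$, where
\[
c'=c+\tfrac14R_1(3I+K)^{-1}v_1,\qquad\frac{R_1}{4(3+2T)}\le\|c'-c\|\le\frac{R_1}{12}.
\]

The value $F(p)$ depends on $V$ only through $v_1$ and $K(p-c)$. Fix $v_1$, and answer the next $t$ queries $p_1,\dots,p_t$ as in the previous proof, keeping $v_{j+1},\dots,v_{2t}$ orthogonal to $p_j-c$. This is possible because $N=3t$. By Lemma \ref{lem.chain} with $\nu=3$, each of these queries has distance at least
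\[
R_2=\tfrac12e^{-6t/T}\|c'-c\|
\]
from $c'$. On the open ball with center $c'$ and radius $R_2$, redefine $F$ once more, as the map \eqref{eq.spiral} with $(c',R_2,1-\beta)$ in place of $(c,R,\beta)$. This keeps $F$ smooth and changes no answer. Now $F(p)=3(p-c')$ on the open ball of radius $R'=e^{-\tau_0}R_2$ about $c'$, which contains no query. Since $t/T\le2\sigma$ and $\ln T\le\sigma$, we have $R'\ge e^{-C\sigma}R$.

\emph{The error.} Treat the output as one more query and run $\lceil(k+1)/t\rceil\le1+k/t$ stages, filling the last one with arbitrary queries. The zero of the final $F$ is the last center. It lies in the unit ball, and it is nonzero because $R_2<\|c'-c\|$ in the first stage. Its distance from the output is at least $\exp(-C\sigma(1+k/t))$, and $\sigma/t\le1/T$.

\emph{The game.} Use the orthonormal coordinates $p_i=(x_{i1}-x_{i2})/\sqrt2$ and $m_i=(x_{i1}+x_{i2})/\sqrt2$, in which $\Omega=\{m=0\}$. Let
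\[
2f_{i1}=2f_{i2}=\int_0^{p_i}F_i(w,p_{-i})\,dw+\tfrac12m_i^2+\Gamma\|p_{-i}\|^2 .
\]
The map $F(p)-3p$ is smooth with compact support, so these costs have bounded Hessians. Since $\partial F_i/\partial p_i\ge1$, they are convex for large $\Gamma$. The pseudo-gradient is $(F(p),m)$, and a query reveals only this vector. The NE is the zero of $F$ together with $m=0$. The symmetric part of the Jacobian lies between $I$ and $6bI$, and the Frobenius norm of the Jacobian is $O(T\sqrt N)=O(a)$. This proves the theorem.
\end{proof}

\section{Conclusion}\label{sec.con}

We have shown that the resource allocation game of \cite{drag} can be solved polynomially faster than the extragradient bound suggests, under the original assumptions and with every iterate feasible. In the special case with a fixed number of large coalitions of comparable size, the optimal deterministic number of pseudo-gradient evaluations is $\Theta((n\gamma^2\ln^2(1/\eps))^{1/3})$ throughout the range \eqref{eq.regime}. In the general case, the optimal linear rate in terms of an admissible pair has time constant $\Theta(a^{1/2}b^{1/4})$, provided that this is at least $b\ln a$.

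Several questions remain open. When $N$ or $q$ is so large that $\Lambda$ is comparable to $L$, Theorem \ref{th.general} gives only the extragradient rate. The games of Theorem \ref{th.low2} have many coalitions, so we have not shown that the second term of \eqref{eq.main} is necessary for fixed $N$. Finally, our lower bounds do not cover randomized methods, nor do they bound the iterations of methods that evaluate many distinct points in parallel.

\appendix

\subsection{Proof of Lemma \ref{lem.step}}\label{app.step}

We omit the index $k$. Since $\|z\|\le2M\|h\|$, a rejection requires $\theta<2M$. By induction, $\mu\le\theta\le4M$.

Adding \eqref{eq.trial} with $w=x^*$ to \eqref{eq.vi} with $w=y$ gives
\begin{equation}\label{eq.sum}
\ip{\cP(x)-\cP(x^*)+(2\theta I+B)h}{y-x^*}\le0 .
\end{equation}
Substitute $h=(y-x^*)-(x-x^*)$ and use $\operatorname{sym}B\succeq0$. This yields $2\theta\|y-x^*\|\le(2M+2\theta)r$, so $\|y-x^*\|\le(1+a)r\le2ar$. Assumption \ref{as.mono} and \eqref{eq.sum} also give
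\[
\mu\|y-x^*\|^2\le\ip{\cP(y)-\cP(x^*)}{y-x^*}\le\ip{z-2\theta h}{y-x^*}\le10M\|h\|\,\|y-x^*\| .
\]
Hence $r\le\|h\|+\|y-x^*\|\le11a\|h\|$.

Now let the iteration be accepted. Write $x^+=x(k+1)$ and $v=x^+-y$. By \eqref{eq.vi}, Assumption \ref{as.mono} and \eqref{eq.trial} with $w=x^+$,
\[
\ip{\cP(y)}{x^+-x^*}=\ip{\cP(y)}{y-x^*}+\ip{\cP(y)}{v}\ge\mu\|y-x^*\|^2+\ip{z-2\theta h}{v}.
\]
The variational inequality for the projection in \eqref{eq.accept} then gives
\begin{align*}
\|x^+-x^*\|^2&\le r^2-\|v+h\|^2-\frac1\theta\ip{\cP(y)}{x^+-x^*}\\
&\le r^2-\frac\mu\theta\|y-x^*\|^2-\|h\|^2-\|v\|^2-\frac1\theta\ip zv\\
&\le r^2-\frac\mu\theta\|y-x^*\|^2-\frac34\|h\|^2 ,
\end{align*}
where the last step uses $\|z\|\le\theta\|h\|$. By the Cauchy--Schwarz inequality,
\[
r^2\le\Big(\frac\theta\mu+\frac43\Big)\Big(\frac\mu\theta\|y-x^*\|^2+\frac34\|h\|^2\Big).
\]
As $\theta\ge\mu$, we conclude that $\|x^+-x^*\|^2\le(1-3\mu/(7\theta))r^2\le e^{-2\mu/(5\theta)}r^2$. \hfill$\blacksquare$

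\subsection{Proof of Lemma \ref{lem.rigid}}\label{app.rigid}

\emph{Second differences.} Let $Q(x,y)$ denote the middle expression in \eqref{eq.strain}. Expanding the inner products shows that, for all $x,h,u\in\R^n$,
\begin{align*}
\ip{\cP(x+h)-2\cP(x)+\cP(x-h)}{u}
={}&Q(x+h,x)+Q(x-h,x)+2Q(x+u,x)\\
&-Q(x+h,x+u)-Q(x-h,x+u).
\end{align*}
The terms containing $S$ cancel. By \eqref{eq.strain}, the right-hand side is at most $2\Lambda(\|h\|^2+\|u\|^2)$. Maximizing over $\|u\|=\|h\|$ gives
\begin{equation}\label{eq.zyg}
\|\cP(x+h)-2\cP(x)+\cP(x-h)\|\le4\Lambda\|h\| .
\end{equation}

\emph{Moving a first difference.} Fix distinct $x,y$ in the ball and put $h=y-x$. For integers $j\ge0$ define
\[
\delta_j(w)=2^{-j}\big(\cP(w+2^jh)-\cP(w)\big).
\]
Applying \eqref{eq.zyg} at $w+2^jh$ with increment $2^jh$ gives $\|\delta_{j+1}(w)-\delta_j(w)\|\le2\Lambda\|h\|$. Next apply \eqref{eq.zyg} to the two diagonals of the parallelogram with vertices $x$, $w$, $x+2^jh$ and $w+2^jh$, and subtract. The value at the common midpoint cancels, so
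\[
2^j\|\delta_j(w)-\delta_j(x)\|\le2\Lambda\big(\|w-x+2^jh\|+\|w-x-2^jh\|\big)\le4\Lambda\big(\|w-x\|+2^j\|h\|\big).
\]
Together these estimates give, for every $w\in\R^n$ and $j\ge0$,
\begin{equation}\label{eq.move}
\|\delta_0(w)-\delta_0(x)\|\le4\Lambda\big((j+1)\|h\|+2^{-j}\|w-x\|\big).
\end{equation}

\emph{Averaging.} Let $c$ be the center of the ball, let $\rho=aR$, and let $g$ be a standard Gaussian vector in $\R^n$. Define
\[
G(w)=\mathbb E\,\cP(w+\rho g),\qquad J=\nabla G(c)=\mathbb E\,\nabla\cP(c+\rho g).
\]
The matrix $J$ does not depend on $x$ or $y$. It belongs to $\cB$, because $\cB$ is closed and convex and contains $\nabla\cP$ almost everywhere.

By Pinsker's inequality, the densities of $w+\rho g$ and $c+\rho g$ differ by at most $\|w-c\|/\rho$ in $L^1$. Thus $\|\nabla G(w)-J\|\le MR/\rho=\mu\le\Lambda$ on the ball, and
\begin{equation}\label{eq.G}
\|G(y)-G(x)-Jh\|\le\Lambda\|h\| .
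\end{equation}

Take the expectation of \eqref{eq.move} with $w=x+\rho g$. We have $\mathbb E\,\delta_0(w)=G(y)-G(x)$ and $\mathbb E\|w-x\|\le\rho\sqrt n\le a^2R$. Let $j\ge0$ be the least integer with $2^j\|h\|\ge a^2R$. Then
\[
\|G(y)-G(x)-(\cP(y)-\cP(x))\|\le\Lambda(4j+8)\|h\| .
\]
Minimality of $j$ and $\|h\|\le2R$ give $j\le\log_2(2a^2R/\|h\|)$. Adding \eqref{eq.G} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem.count}}\label{app.count}

Consider a rejected iteration $k\in[k_0,k_1)$ and omit its index. Put
\[
\bar h=\frac h{\|h\|},\qquad\bar z=\frac z{\|h\|},\qquad\bar w=\frac{\cP(y)-\cP(x)-Jh}{\|h\|}.
\]
Then $(B-J)\bar h=\bar w-\bar z$, $\|\bar w\|\le\omega$ and $\|\bar z\|>\theta$. Since $J\in\cB$, the projection in \eqref{eq.reject} does not increase the distance to $J$. Hence
\[
\|B(k+1)-J\|_F^2\le\|B-J\|_F^2-\|\bar z\|^2+2\ip{\bar z}{\bar w}
\le\|B-J\|_F^2-\tfrac12\theta^2+2\omega^2 .
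\]
Accepted iterations leave $B$ unchanged. If $\mathcal R$ is the set of rejected iterations in $[k_0,k_1)$, it follows that
\begin{equation}\label{eq.learn}
\sum_{k\in\mathcal R}\theta(k)^2\le2\Delta^2+4\omega^2|\mathcal R| .
\end{equation}

The threshold takes values $2^j\mu$ with $0\le j\le m=\lfloor\log_2(4a)\rfloor$. For each $j<m$, the moves from $2^j\mu$ up to $2^{j+1}\mu$ alternate with the moves back down. We can therefore pair rejections at a level $\vartheta$ with acceptances at the level $2\vartheta$, leaving at most $m$ moves unpaired. All other iterations are acceptances at the level $\mu$. By Lemma \ref{lem.step} and $r(k_1)>e^{-\sigma}r(k_0)$, there are at most $5\sigma$ of those. If $t$ is the number of pairs, then
\begin{equation}\label{eq.total}
k_1-k_0\le2t+m+5\sigma,\qquad|\mathcal R|\le t+m .
\end{equation}

Let $\vartheta_1,\dots,\vartheta_t$ be the levels of the paired rejections. Applying Lemma \ref{lem.step} to their partners gives $\sum_j1/\vartheta_j\le10\sigma/\mu$. By H\"older's inequality and \eqref{eq.learn},
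\[
t^3\le\Big(\sum_j\frac1{\vartheta_j}\Big)^2\sum_j\vartheta_j^2
\le\frac{100\sigma^2}{\mu^2}\big(2\Delta^2+4\omega^2(t+m)\big).
\]
If $t>m$, this gives $t^3\le200(\sigma\Delta/\mu)^2+800(\sigma\omega/\mu)^2t$, and one of the two terms on the right is at least $t^3/2$. In every case,
\[
t\le m+8(\sigma\Delta/\mu)^{2/3}+40\sigma\omega/\mu .
\]
Substituting this into \eqref{eq.total} proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem.chain}}\label{app.chain}

The matrix $A/\vartheta$ is the difference of two shifts, so $\|A\|\le2\vartheta$. Put $\xi_{2t+1}=0$. For $2\le j\le2t$ the equations read $\nu\xi_j+\vartheta(\xi_{j-1}-\xi_{j+1})=0$. In particular $\xi_{2t}\ne0$, since otherwise $\xi=0$. The numbers $\zeta_j=(-1)^j\xi_j/\xi_{2t}$ satisfy
\[
\zeta_{2t+1}=0,\qquad\zeta_{2t}=1,\qquad\zeta_{j-1}=\zeta_{j+1}+(\nu/\vartheta)\zeta_j .
\]
Backward induction gives $0\le\zeta_j\le(1+\nu/\vartheta)^{2t-j}$ for all $j\le2t$, and $\zeta_j\ge1$ for even $j$. Hence $\sum_{j>t}\zeta_j^2\ge t/2$, while $\sum_j\zeta_j^2\le2t\,e^{4t\nu/\vartheta}$. \hfill$\blacksquare$

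\end{document}
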